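\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}

\title{Long Memory in LM-LRSGA: Best-Response Dynamics and a Sharp Stepsize Threshold in Competitive Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limited-Memory Low-Rank Symplectic Gradient Adjustment (LM-LRSGA) estimates the mixed second derivatives of a game from $\ell$ curvature pairs and replaces each player's own curvature by a constant. Its convergence guarantee requires a correction weight $\tau$ of order $1/\ell$. We ask whether a longer history is really harmful, and show that it can be. In planar games with a rotating, strongly stable equilibrium, a long history makes the correction freeze one player until the other has reached a best response. A simultaneous method with arbitrarily small steps then follows alternating best responses and diverges with them. When the constants underestimate the players' curvatures, this gives a dichotomy: the admissible weight is bounded below uniformly in $\ell$ if best responses contract, and has exact order $\ell^{-1/2}$ if they expand. The order $\ell^{-1/2}$ is sufficient in every dimension. The untruncated mixed-block iteration can diverge on a strongly convex--strongly concave quadratic game for every small weight and all sufficiently small stepsizes.
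\end{abstract}

\section{Introduction}

When two agents descend different losses, their joint trajectory may circle an equilibrium instead of approaching it. Much of the design of optimizers for adversarial learning is concerned with removing this rotation cheaply.

Let Player~1 minimize $f(x,y)$ over $x\in\R^m$ and Player~2 minimize $g(x,y)$ over $y\in\R^n$. Write $w=(x,y)$, let $F=(\partial_xf,\partial_yg)$ be the game gradient, and split its Jacobian $H=S+A$ into symmetric and antisymmetric parts. Symplectic Gradient Adjustment (SGA) \cite{balduzzi,letcher} takes the step $-\eta(I-\tau A)F$, with stepsize $\eta$ and correction weight $\tau$. Its low-rank version LRSGA \cite{lrsga} reads an estimate of $A$ off a Broyden approximation \cite{broyden} of $H$.

Foglia, Pisani and Colao \cite{lm} make two further economies. They replace the diagonal blocks of the Broyden matrix by $\varepsilon_xI$ and $\varepsilon_yI$, so that the recursion closes on the mixed blocks. We call this replacement the \emph{closure}. They also keep only the last $\ell$ curvature pairs, as in L-BFGS \cite{nocedal}. The resulting method, LM-LRSGA, converges locally at equilibria with $S\succ0$, provided that $\eta$ is small and $\tau$ lies below a bound of order $1/\ell$ \cite[Theorem~5.3]{lm}. Later work extends LRSGA to several players, with full memory \cite{multi} and with limited memory \cite{nb}, in both cases without the closure. The latter paper carries over the argument of \cite{lm} and leaves a finer study of the role of $\ell$ to future work.

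The guarantee thus gets worse as the method is given more information. It says nothing about $\ell=\infty$, which is the iteration that LM-LRSGA is built to approximate \cite[Algorithm~1]{lm}. Is this a defect of the proof, or does the method do something different when its memory is long?

This paper shows that it does something different, and identifies what.
\begin{enumerate}[label=(\roman*)]
\item In every dimension, $\tau$ of order $\ell^{-1/2}$ suffices for convergence (Theorem~\ref{thm:sqrt}).
\item In planar games with rotation, the behavior is governed by
\begin{equation}\label{eq:Gamma}
\Gamma:=\tau^2\min\{\ell,1/\eta\}.
\end{equation}
If $\Gamma$ is large and the closure underestimates the players' curvatures, the players take turns: one stands almost still while the other moves to a best response (Theorem~\ref{thm:turns}). For $\ell=\infty$, overestimates have the same effect.
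\item Consequently the order $\ell^{-1/2}$ is sharp whenever best responses expand, and $\tau$ need not decrease with $\ell$ when they contract (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}).
\end{enumerate}
For example, take $f=-g=\frac12x^2+3xy-\frac12y^2$, for which plain simultaneous gradient descent converges for all small $\eta$. Take any $\varepsilon_x=\varepsilon_y\ne1$ and any small $\tau$. Then the untruncated iteration diverges from every $w_0\neq0$ for all sufficiently small $\eta$.

The secant recursion is a normalized least-mean-squares update with inconsistent data. Such updates are known to drift under poor excitation \cite{sethares} and to cause bursts inside a feedback loop \cite{anderson}. These are the closest precedents that we know for the mechanism. The new points are that the drift here produces best-response dynamics, and that this determines the dependence of the stepsizes on the memory.

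Section~2 recalls the method, and Section~3 gives sufficient conditions for convergence. Section~4 derives the best-response behavior. Section~5 deduces the sharp thresholds, and Section~6 concludes.

\section{Preliminaries and Mathematical Framework}

Let $f,g\in C^3(\Omega,\R)$, with $\Omega\subset\R^{m+n}$ open and convex. Throughout, $w^*\in\Omega$ satisfies
\[
F(w^*)=0,\qquad S^*:=S(w^*)\succ0,
\]
and $H^*:=H(w^*)$. Norms are Euclidean or spectral. The parameters $\varepsilon_x,\varepsilon_y\ge0$ are fixed.

Put $F_k=F(w_k)$ and $s_k=(s_k^x,s_k^y)=w_{k+1}-w_k$, and define
\[
y_k^f=\partial_xf(w_{k+1})-\partial_xf(w_k)-\varepsilon_xs_k^x,\qquad
y_k^g=\partial_yg(w_{k+1})-\partial_yg(w_k)-\varepsilon_ys_k^y.
\]
The secant update of the first mixed block is the affine map
\[
\Psi_k(M)=M\widetilde V_k+R_k,\qquad
\widetilde V_k=I-\frac{s_k^y(s_k^y)^\top}{\|s_k\|^2},\qquad
R_k=\frac{y_k^f(s_k^y)^\top}{\|s_k\|^2}.
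\]
The history starts empty, so we set $R_k=0$ and $\widetilde V_k=I$ for $k<0$. With history length $\ell$ and the rank-one base of \cite{lm},
\begin{equation}\label{eq:M}
M_k=\Psi_{k-1}\circ\dots\circ\Psi_{k-\ell}(R_{k-\ell}).
\end{equation}
For $\ell=\infty$ this means $M_0=0$ and $M_{k+1}=\Psi_k(M_k)$. The block $N_k$ is defined in the same way from $(s_k^x,y_k^g)$. The LM-LRSGA iteration is
\begin{equation}\label{eq:iter}
w_{k+1}=w_k-\eta(I-\tau\alpha_k)F_k,\qquad
\alpha_k=\frac12\begin{pmatrix}0&M_k-N_k^\top\\N_k-M_k^\top&0\end{pmatrix}.
\end{equation}
Since $\alpha_k$ is skew, $s_k=0$ only if $F_k=0$, in which case the sequence is continued as a constant. From \eqref{eq:M}, the effect of discarding a pair is
\begin{equation}\label{eq:drop}
M_{k+1}-\Psi_k(M_k)=\bigl(R_{k-\ell+1}-R_{k-\ell}-R_{k-\ell}\widetilde V_{k-\ell}\bigr)\widetilde V_{k-\ell+1}\cdots\widetilde V_k .
\end{equation}

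We call the method \emph{locally convergent} if, for every neighborhood of $w^*$, the iterates stay in that neighborhood and tend to $w^*$ whenever $w_0$ is close enough to $w^*$. The \emph{admissible weight} $\tau^*(\ell)$ is the supremum of those $\bar\tau\ge0$ such that, for each $\tau\in(0,\bar\tau)$, the method is locally convergent for all sufficiently small $\eta$. The result of \cite{lm} is a lower bound on $\tau^*(\ell)$ of order $1/\ell$.

\section{Norm Analysis of the Mixed Blocks}

In this section $U\subset\Omega$ is a closed ball centered at $w^*$, or the whole space, on which $F$ is $\mu$-strongly monotone and $L$-Lipschitz. We set $\Lambda=L+\max\{\varepsilon_x,\varepsilon_y\}$. We begin with a form of the energy inequality familiar from adaptive filtering \cite{hassibi}.

\begin{lemma}\label{lem:energy}
If $\|u\|\le1$, then $\|X(I-uu^\top)+ru^\top\|^2\le\|X\|^2+\|r\|^2$ for every matrix $X$ and vector $r$ of compatible sizes. Hence, as long as the iterates lie in $U$,
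\[
\|M_k\|,\ \|N_k\|,\ \|\alpha_k\|\le\Lambda\sqrt{\ell+1}.
\]
\end{lemma}

\begin{proof}
Let $V=I-uu^\top$ and $Y=\binom{V}{u^\top}$. The matrix in question equals $(X\ \ r)\,Y$, and $Y^\top Y=V^2+I-V\preceq I$ because $0\preceq V\preceq I$. This proves the first claim. Since $R_{k-\ell}=\Psi_{k-\ell}(0)$, the matrix $M_k$ is obtained from $0$ by at most $\ell+1$ such updates, each with $\|r\|\le\Lambda$. The same holds for $N_k$, and $\|\alpha_k\|=\frac12\|M_k-N_k^\top\|$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
If $\tau\le\mu/(2L\Lambda\sqrt{\ell+1})$ and $\eta\le2\mu/(5L^2)$, then for every $w_0\in U$ and all $k$,
\begin{equation}\label{eq:contract}
\|w_{k+1}-w^*\|^2\le(1-\eta\mu/2)\,\|w_k-w^*\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
By induction, $w_0,\dots,w_k\in U$, so $\tau\|\alpha_k\|\le\mu/(2L)\le\frac12$. Therefore
\[
\langle w_k-w^*,(I-\tau\alpha_k)F_k\rangle\ge\tfrac\mu2\|w_k-w^*\|^2,\qquad
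\|(I-\tau\alpha_k)F_k\|^2\le\tfrac54L^2\|w_k-w^*\|^2 .
\]
Expanding the square gives the factor $1-\eta\mu+\frac54\eta^2L^2\le1-\eta\mu/2$.
\end{proof}

The remaining dependence on $\ell$ comes from the error of the closure. This follows from the classical bounded-deterioration argument \cite{bdm}.

\begin{proposition}\label{prop:exact}
Let $H$ be $L_H$-Lipschitz on $U$, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The closure is exact at $w^*$, that is, $\partial^2_{xx}f(w^*)=\varepsilon_xI$ and $\partial^2_{yy}g(w^*)=\varepsilon_yI$.
\item No closure is used: $M_k$ and $N_k$ are the mixed blocks of the matrix obtained from \eqref{eq:M} with $(s_k,F_{k+1}-F_k)$ in place of $(s^y_k,y_k^f)$.
\end{enumerate}
Then \eqref{eq:contract} holds for every $\ell\le\infty$, provided that $\tau\le\mu/(6L^2)$, $\eta\le2\mu/(5L^2)$, $w_0\in U$ and $2L_H\|w_0-w^*\|\le L\sqrt{\eta\mu}$.
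\end{proposition}

\begin{proof}
Assume \eqref{eq:contract} for all indices below $k$. In case (a), put $B=\partial_{xy}^2f(w^*)$. For $0\le j<k$,
\[
\Psi_j(M)-B=(M-B)\widetilde V_j+r_j\frac{(s_j^y)^\top}{\|s_j\|},\qquad
r_j=\frac{y_j^f-Bs_j^y}{\|s_j\|},\qquad \|r_j\|\le L_H\|w_j-w^*\|.
\]
Each pair occurs at most twice in \eqref{eq:M}. Lemma~\ref{lem:energy} therefore gives
\[
\|M_k-B\|^2\le L^2+\frac{4L_H^2\|w_0-w^*\|^2}{\eta\mu}\le2L^2,
\]
and likewise for $N_k$. In case (b), the same computation applies to the whole matrix, with $B=H^*$. In both cases $\|\alpha_k\|\le3L$, and the proof of Theorem~\ref{thm:sqrt} gives \eqref{eq:contract} at index $k$.
\end{proof}

Up to the choice of the base pair, variant (b) is the two-player case of the method in \cite{nb}.

\section{Long Memory and Best-Response Dynamics}

In this section $m=n=1$ and $H^*$ has nonreal eigenvalues. After changing the sign of $y$ if necessary,
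\[
H^*=\begin{pmatrix}a&b\\-c&d\end{pmatrix},\qquad a,b,c,d>0,\qquad (a-d)^2<4bc .
\]
With $w^*$ as origin, the linearized best responses are $x=-by/a$ and $y=cx/d$. One round of alternating best responses therefore multiplies the error by $-\varrho$, where
\[
\varrho:=\frac{bc}{ad}.
\]
The hypothesis on the closure, when we need it, is
\begin{equation}\tag{C}\label{eq:C}
\varepsilon_x<a\ \text{ and }\ \varepsilon_y<d,\qquad\text{or else}\qquad
\ell=\infty,\ \ \varepsilon_x\ne a\ \text{ and }\ \varepsilon_y\ne d .
\end{equation}

To motivate the analysis, suppose that all steps make the same angle $\theta$ with the $x$-axis. Then $\Psi_k$ has the fixed point $b+(a-\varepsilon_x)\cot\theta$, which is singular at $\theta=0$. We will show that this singularity stops the direction of the step at the axis, while the gradient continues to rotate.

\subsection{Polar form of the iteration}

The method uses only $F$, so we may localize it. Replace $F$ by
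\[
H^*(w-w^*)+\psi\bigl((w-w^*)/r\bigr)\bigl(F(w)-H^*(w-w^*)\bigr),
\]
where $\psi$ is a smooth cutoff equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. This leaves $F$ unchanged on $U:=B_r(w^*)$, and everywhere if the game is quadratic. Now $\omega:=\sup_{\R^2}\|H-H^*\|=O(r)$. Moreover, $H$ is Lipschitz uniformly in $r$, and it is constant outside $B_{2r}(w^*)$. Put
\[
\delta:=(\tau+\eta)^{1/5}.
\]
We always take $\omega$ and $\delta$ sufficiently small. Under \eqref{eq:C} we also require $4\omega\le\min\{|a-\varepsilon_x|,|d-\varepsilon_y|\}$. The symbols $C$, $O(\cdot)$ and $\asymp$ involve constants that depend only on the game and on $\varepsilon_x,\varepsilon_y$, and never on $\ell,\tau,\eta,r$ or $w_0$. Note that $\|F(w)\|\asymp\|w-w^*\|$, and that we may take $\Lambda=\|H^*\|+1+\max\{\varepsilon_x,\varepsilon_y\}$.

Let $\e(\phi)=(\cos\phi,\sin\phi)$, and let $J$ be the rotation by $\pi/2$. Write $F_k=\|F_k\|\e(\phi_k)$, with $\phi_{k+1}-\phi_k\in(-\pi,\pi]$, and set
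\[
P_k=-M_k,\qquad Q_k=N_k,\qquad p_k=\tfrac\tau2P_k,\qquad q_k=\tfrac\tau2Q_k .
\]
Then $\tau\alpha_k=(p_k+q_k)J$, and $s_k=-h_k\|F_k\|\e(\theta_k)$, where
\[
\sigma_k=\arctan(p_k+q_k),\qquad \theta_k=\phi_k-\sigma_k,\qquad h_k=\eta\sqrt{1+(p_k+q_k)^2}.
\]
Thus $\sigma_k$ is the angle by which the step lags behind the gradient step.

Let $H_k$, with entries $a_k,b_k,-c_k,d_k$, be the mean of $H$ over $[w_k,w_{k+1}]$, so that $F_{k+1}=F_k+H_ks_k$. The secant recursions become
\begin{align}
P_{k+1}&=P_k\cos^2\theta_k-(a_k-\varepsilon_x)\sin\theta_k\cos\theta_k-b_k\sin^2\theta_k+E_k,\label{eq:P}\\
Q_{k+1}&=Q_k\sin^2\theta_k+(d_k-\varepsilon_y)\sin\theta_k\cos\theta_k-c_k\cos^2\theta_k+E_k'.\label{eq:Q}
\end{align}
The truncation terms $E_k,E_k'$ vanish if $\ell=\infty$. Otherwise, \eqref{eq:drop} and $|R_j|\le\Lambda|\sin\theta_j|$ give
\begin{equation}\label{eq:E}
|E_k|\le3\Lambda\max_{j\in\{k-\ell,\,k-\ell+1\}}|\sin\theta_j|\prod_{i=k-\ell+1}^k\cos^2\theta_i,
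\end{equation}
where $\theta_i$ is read as $0$ for $i<0$. Similarly, $|E_k'|\le3\Lambda\sin^2\theta_k$. In particular,
\begin{equation}\label{eq:crude}
|p_{k+1}-p_k\cos^2\theta_k|\le2\Lambda\tau,\qquad |q_{k+1}-q_k\sin^2\theta_k|\le2\Lambda\tau .
\end{equation}
Since $2\Lambda\tau\le\delta^4/8$, the positive and negative parts of $p_k$ satisfy
\begin{equation}\label{eq:decay}
|\sin\theta_k|\ge\delta/2\quad\Longrightarrow\quad (p_{k+1})_\pm\le\max\{(1-\delta^2/8)(p_k)_\pm,\ \delta^2\}.
\end{equation}
The same holds for $q_k$ when $|\cos\theta_k|\ge\delta/2$.

To follow the gradient, define
\[
W(\phi,\sigma)=-\langle J\e(\phi),H^*\e(\phi-\sigma)\rangle,\qquad
G(\phi,\sigma)=-\frac{\langle\e(\phi),H^*\e(\phi-\sigma)\rangle}{W(\phi,\sigma)} .
\]
We have
\[
W=\cos\sigma\,\bigl(c\cos^2\phi+(a-d)\sin\phi\cos\phi+b\sin^2\phi\bigr)+\sin\sigma\,\langle J\e(\phi),S^*J\e(\phi)\rangle .
\]
Both coefficients are positive, so $W\asymp1$ for $-4\delta\le\sigma\le\pi/2$. In this range $G$ is bounded and Lipschitz, and $\partial_\sigma G=\det H^*/W^2>0$. Resolve $F_{k+1}=\|F_k\|(\e(\phi_k)-h_kH_k\e(\theta_k))$ along $\e(\phi_k)$ and $J\e(\phi_k)$. Whenever $\sigma_k\ge-4\delta$ and $h_k\le\delta$, this gives
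\begin{equation}\label{eq:polar}
\phi_{k+1}-\phi_k\asymp h_k,\qquad
\log\frac{\|F_{k+1}\|}{\|F_k\|}=\bigl(G(\phi_k,\sigma_k)+O(\omega+\delta)\bigr)(\phi_{k+1}-\phi_k).
\end{equation}

Finally, the change of variables $(x,y)\mapsto(y,-x)$ exchanges the players and preserves the method. It subtracts $\pi/2$ from $\phi_k$ and $\theta_k$, and it exchanges $(a,b,\varepsilon_x,P_k)$ with $(d,c,\varepsilon_y,Q_k)$.

\subsection{Decomposition into stages}

Let $w_0\ne w^*$. By the symmetry just described, we may assume $-\delta\le\phi_0<\pi/2-\delta$. Stage $0$ begins at $k=0$. Stage $j$ ends with the first of its indices at which $\theta_k\ge(j+1)\pi/2-\delta$, and stage $j+1$ begins at the next index. We describe stage $j$ in \emph{its own frame}, obtained by applying the symmetry $j$ times. In that frame, put
\[
\tilde\theta_k=\phi_k-\arctan p_k,
\]
and call an index $k$ of the stage a \emph{release index} if $\phi_k\ge2\delta$ and $\tilde\theta_k\ge\delta$.

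\begin{lemma}\label{lem:stage}
Every stage has at most $C/\eta$ indices and satisfies the following in its own frame.
\begin{enumerate}[label=(\alph*)]
\item Throughout the stage, $|q_k|\le\delta^2$, $h_k\le C\delta^5$, $\sigma_k\ge-4\delta$ and $\theta_k\ge-4\delta$. In particular, \eqref{eq:polar} holds and $\phi_k$ increases.
\item If $k$ is a release index, then $|p_i|\le\delta^2$ at all indices $i$ of the stage with $\phi_i\ge\phi_k+\delta/2$.
\item At the last index, $-\frac54\delta\le\phi_k-\frac\pi2\le2\delta$ and $|\theta_k-\frac\pi2|\le3\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction over the stages, assuming that the first index satisfies
\begin{equation}\label{eq:entry}
|p_k|\le2\delta^2,\qquad|q_k|\le\delta^2,\qquad-\tfrac54\delta\le\phi_k<\tfrac\pi2-\delta .
\end{equation}
This holds for stage $0$.

\emph{(a)} We propagate the bounds $|q_k|\le\delta^2$, $p_k\ge-3\delta$, $\tilde\theta_k\ge-3\delta$ and $h_k\le\delta$. They hold at the first index, and they imply $\sigma_k,\theta_k\ge-4\delta$ and \eqref{eq:polar}. Suppose that they hold up to an index $k$ that is not the last. Then $-4\delta\le\theta_k<\pi/2-\delta$ and $-\frac54\delta\le\phi_k<\pi$. The version of \eqref{eq:decay} for $q$ gives $|q_{k+1}|\le\delta^2$.

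If $p_k\ge-2\delta$, then $p_{k+1}\ge-3\delta$ by \eqref{eq:crude}. Otherwise $\theta_k\ge\frac23\delta$, and \eqref{eq:decay} gives the same conclusion.

If $\tilde\theta_k\ge-2\delta$, then \eqref{eq:crude} gives $\tilde\theta_{k+1}\ge\min\{\tilde\theta_k,\phi_k\}-2\Lambda\tau\ge-3\delta$. The other case is covered by the following consequence of \eqref{eq:decay}:
\begin{equation}\label{eq:persist}
|\tilde\theta_k|\ge\delta\quad\Longrightarrow\quad\tilde\theta_{k+1}\ge\min\{\tilde\theta_k,\ \phi_k-\delta^2\}.
\end{equation}

For the indices $i\le k$ of the stage, \eqref{eq:crude} and \eqref{eq:polar} give
\[
(p_{i+1})_+^2-(p_i)_+^2\le C\tau(1+|p_i|)\le C\frac\tau\eta(\phi_{i+1}-\phi_i).
\]
Summing yields $(p_{k+1})_+^2\le1+C\tau/\eta$. Hence $h_{k+1}\le C(\eta+\sqrt{\eta\tau})\le C\delta^5\le\delta$. This proves (a). Since $\phi_k$ gains at least $\eta/C$ per step and stays below $\pi$ before the last index, the bound on the length of the stage follows.

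\emph{(b)} By \eqref{eq:persist}, all later indices of the stage are release indices, so \eqref{eq:decay} applies until the stage ends. Thus $|p_i|$ decays geometrically until it is at most $\delta^2$, and then stays so. The decay lasts at most $C\delta^{-2}(|p_k|+\log(1/\delta))$ steps, over which $\sum|p_i|\le8\delta^{-2}|p_k|$. We have $h_i\le\eta(2+|p_i|)$ and $\eta(1+|p_k|)\le C\delta^5$. During the decay, $\phi$ therefore advances by at most $C\delta^3\log(1/\delta)<\delta/2$.

\emph{(c)} Every index with $\phi_k\ge\pi/2+\delta$ is a release index. By (b), the stage thus ends with $\phi_k\le\pi/2+2\delta$. By (a), it ends with $\phi_k\ge\pi/2-5\delta$.

We claim that $p_k\ge-2\delta^2$ at the last index. Once $\phi_k\ge2\delta$, this inequality persists, by \eqref{eq:crude} if $p_k\ge0$ and by \eqref{eq:decay} if $p_k<0$. Suppose that it fails at the first index with $\phi_k\ge2\delta$. By \eqref{eq:entry}, that index is not the first of the stage. It is then a release index with $\phi_k\le3\delta$, and (b) proves the claim.

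At the last index we now have $-3\delta^2\le\sigma_k=\phi_k-\theta_k\le3\delta$. This gives (c) and $|p_k|\le4\delta$. By \eqref{eq:crude}, $|p_{k+1}|\le36\delta^3+2\Lambda\tau\le\delta^2$ and $|q_{k+1}|\le2\delta^2$. So \eqref{eq:entry} holds for the next stage in its own frame.
\end{proof}

Rotation erases old information. The next lemma shows that the effective history length is $\min\{\ell,1/\eta\}$, as in \eqref{eq:Gamma}.

\begin{lemma}\label{lem:effective}
For all $k$, $|p_k|+|q_k|\le C\sqrt\Gamma$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy} gives the bound $C\tau\sqrt\ell$. In the frame of stage $0$, let $Z_0=0$ and $Z_{k+1}=Z_k\cos^2\theta_k+\Lambda|\sin\theta_k|$. Expanding \eqref{eq:M} shows that $|P_k|\le2Z_k$, and Lemma~\ref{lem:energy} gives $Z_{k+1}^2\le Z_k^2+\Lambda^2$. At the last index of each even stage, Lemma~\ref{lem:stage}(c) gives $Z_{k+1}\le Z_k/2+\Lambda$. Such an index occurs at least once in every $C/\eta$ steps, so $Z_k^2\le C/\eta$. The odd stages give the same bound for $Q_k^2$.
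\end{proof}

Let $5\delta\le\zeta<1$. We call a stage \emph{released} if it has a release index with $\phi_k\le\pi/2-5\delta$. We call it \emph{$\zeta$-frozen} if $|\theta_k|\le6\delta$ at all its indices with $\phi_k\le\pi/2-\zeta$. By Lemma~\ref{lem:stage}(a),
\begin{equation}\label{eq:alt}
\text{a stage that is not released is $\zeta$-frozen.}
\end{equation}
A stage can have both properties. Let $\Delta_j$ be the total change of $\log\|F_k\|$ over the steps of stage $j$. In the frame of that stage, put
\[
\gamma_j=\int_0^{\pi/2}G(\phi,0)\,d\phi,\qquad\beta_j=\int_0^{\pi/2}G(\phi,\phi)\,d\phi .
\]
These numbers depend only on the parity of $j$.

\begin{lemma}\label{lem:growth}
We have $\gamma_j<0$ and $\beta_j+\beta_{j+1}=\log\varrho$. For every $j\ge1$,
\[
\gamma_j-C(\omega+\delta)\le\Delta_j\le\min\{\beta_j,\ \gamma_j+C\sqrt\Gamma\}+C(\omega+\delta).
\]
If stage $j\ge1$ is $\zeta$-frozen, then, with sums taken over the stage and $C$ independent of $\zeta$,
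\begin{equation}\label{eq:frozen}
|\Delta_j-\beta_j|\le C(\omega+\zeta),\qquad\sum|s_k^y|\le C\zeta\sum\|s_k\| .
\end{equation}
\end{lemma}

\begin{proof}
Since $S^*\succ0$, we have $G(\phi,0)<0$. Also
\[
G(\phi,\phi)=-\frac{a\cos\phi-c\sin\phi}{a\sin\phi+c\cos\phi},
\]
so $\beta_j=\log(c/a)$ and, by symmetry, $\beta_{j+1}=\log(b/d)$.

In a stage $j\ge1$, the angle $\phi_k$ runs from $O(\delta)$ to $\pi/2+O(\delta)$ in steps $O(\delta^5)$. Summing \eqref{eq:polar} thus gives a Riemann sum. The bounds on $\Delta_j$ follow from the monotonicity and Lipschitz continuity of $G$, since $-4\delta\le\sigma_k\le\phi_k+4\delta$ and $|\sigma_k|\le C\sqrt\Gamma$.

In a $\zeta$-frozen stage, $\sigma_k=\phi_k+O(\delta)$ outside a range of $\phi$ of length $O(\zeta)$. This gives the first part of \eqref{eq:frozen}. For the second, note that $|s_k^y|=\|s_k\||\sin\theta_k|$ and $\|s_k\|\asymp\|F_k\|(\phi_{k+1}-\phi_k)$, and that $\|F_k\|$ varies by a bounded factor within a stage.
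\end{proof}

By Lemma~\ref{lem:stage}(c), each stage ends with $|\partial_xf|\le2\delta\|F\|$ in its own frame. Together with \eqref{eq:frozen}, this says that a frozen stage is an approximate best response: one player hardly moves, and the other moves until its own gradient almost vanishes.

\subsection{The freezing mechanism}

We now prove the main estimate. The idea is that the product of the secant coefficient and the angle to the axis is attracted to the closure error, so that this angle cannot change sign.

\begin{proposition}\label{prop:trap}
Assume \eqref{eq:C}. For every $\zeta\in(0,1)$ there are $\Gamma_\zeta\ge1$ and $\delta_\zeta>0$ such that, if $\Gamma\ge\Gamma_\zeta$ and $\delta\le\delta_\zeta$, every stage that follows a released stage is $\zeta$-frozen.
\end{proposition}

\begin{proof}
In this proof, constants may also depend on $\zeta$. We work in the frame of the later stage and write
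\[
u_k=-\theta_k,\qquad\kappa=a-\varepsilon_x,\qquad\kappa_k=a_k-\varepsilon_x,\qquad\xi=\delta+1/\Gamma .
\]
Then $|\kappa_k-\kappa|\le|\kappa|/4$, $\eta\le\tau^2/\Gamma$ and $\ell\ge\Gamma/\tau^2$. We may take $\xi$ as small as we wish.

\emph{Step 1: approach to the axis.}
By Lemma~\ref{lem:stage}, $|p_k|,|q_k|\le\delta^2$ at all indices of the earlier stage with $\phi_k\ge-4\delta$. These include all $k$ with $-4\delta\le\phi_k\le-2\delta$. Let $k_0$ be the first index with $\phi_k\ge-3\delta$, let $n_0=\lceil1/\tau\rceil$, and let $\mathcal I=\{k:|k-k_0|\le2n_0\}$. Since $\eta n_0=O(\tau)$,
\begin{equation}\label{eq:approach}
u_k=3\delta+O(\delta^2)\qquad(k\in\mathcal I).
\end{equation}
A product of $\cos^2u_i$ over $n_0$ indices of $\mathcal I$ is therefore at most $\exp(-\delta^2/\tau)\le\tau^2$. If $k_0-n_0\le k<k_0+\ell$, the product in \eqref{eq:E} contains $n_0$ such factors. Hence
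\begin{equation}\label{eq:early}
|E_k|\le C\tau^2\qquad(k_0-n_0\le k<k_0+\ell).
\end{equation}

Let $\mathcal K=\{k\ge k_0:\phi_k\le\pi/2-\zeta\}$. These indices belong to the two stages considered, and they satisfy $u_k\le4\delta$. Thus $-4\delta\le\sigma_k=\phi_k+u_k\le\pi/2-\zeta/2$, and
\begin{equation}\label{eq:K}
|P_k|\le C/\tau,\qquad h_k\le C\eta,\qquad0<\phi_{k+1}-\phi_k\le C\eta\qquad(k\in\mathcal K).
\end{equation}
It remains to show that $u_k\ge-4\delta$ on $\mathcal K$. We use induction, so when treating an index $k\in\mathcal K$ we may assume that $|u_i|\le4\delta$ for $k_0-2n_0\le i<k$.

\emph{Step 2: elimination of $Q_k$.}
Write $c(w)$ for the negative of the lower left entry of $H(w)$. It varies by $O(h_i)$ on $[w_i,w_{i+1}]$, because $H$ is Lipschitz and constant outside a bounded set, and $\|s_i\|\le Ch_i\|w_i-w^*\|$. So \eqref{eq:Q} reads
\[
Q_{i+1}=Q_i\sin^2u_i-c(w_{i+1})+O(\delta).
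\]
Starting from $|Q_{k_0-2n_0}|\le2/\tau$, we obtain $Q_i=O(1)$ for $k_0-n_0\le i\le k$, and then $Q_k=-c(w_k)+O(\delta)$. Consequently
\begin{equation}\label{eq:v}
v_k:=\arctan\bigl(\tfrac\tau2(P_k-c(w_k))\bigr)-\phi_k\qquad\text{satisfies}\qquad|v_k-u_k|\le C\tau\delta .
\end{equation}
By the mean value theorem, \eqref{eq:crude} and \eqref{eq:K},
\begin{equation}\label{eq:dv}
v_{k+1}-v_k=\tfrac12\lambda_k\tau(P_{k+1}-P_k)+O(\tau^2/\Gamma),\qquad1/C\le\lambda_k\le1 .
\end{equation}
Moreover, \eqref{eq:P} becomes
\begin{equation}\label{eq:dP}
P_{k+1}-P_k=\kappa_k\sin u_k\cos u_k-(P_k+b_k)\sin^2u_k+E_k .
\end{equation}

\emph{Step 3: the invariant region for $\kappa>0$.}
We claim that, on $\mathcal K$,
\begin{equation}\label{eq:inv}
v_k>0,\qquad z_k:=v_kP_k\in[\kappa/2,\,3\kappa/2].
\end{equation}
For $k_0-n_0\le k<k_0$, equations \eqref{eq:approach}, \eqref{eq:early} and \eqref{eq:dP} give
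\[
P_{k+1}=P_k\cos^2u_k+\frac{\kappa_k+O(\delta)}{3\delta}\sin^2u_k .
\]
These are convex combinations, and the initial value $|P_{k_0-n_0}|\le2/\tau$ has weight at most $\tau^2$ in $P_{k_0}$. Hence $|3\delta P_{k_0}-\kappa|\le\kappa/4+O(\delta)$, which proves \eqref{eq:inv} at $k_0$.

Suppose now that \eqref{eq:inv} holds from $k_0$ up to $k\in\mathcal K$. By \eqref{eq:K} and \eqref{eq:v},
\begin{equation}\label{eq:size}
\tau/C\le v_i\le5\delta,\qquad u_i=v_i(1+O(\delta))>0\qquad(k_0\le i\le k).
\end{equation}
In particular, \eqref{eq:inv} implies the required bound on $u_k$.

\emph{Step 4: the discarded pair is negligible.}
We show that $|E_k|\le C\xi v_k$. For $k<k_0+\ell$, this follows from \eqref{eq:early} and \eqref{eq:size}. Otherwise, let $j\in\{k-\ell,k-\ell+1\}$, so that $j\ge k_0$, and let $j<i\le k$. If $v_i\le v_j$, the definition of $v$ and \eqref{eq:K} give $P_i\le P_j+C+C\eta(i-j)/\tau$. By \eqref{eq:inv}, it follows that
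\[
\frac1{v_i}\le C\Bigl(\frac1{v_j}+\frac{\eta(i-j)}\tau\Bigr).
\]
This inequality is trivial if $v_i>v_j$. Thus $v_i\ge v_j/C$ whenever $i-j\le\tau/(\eta v_j)$. Since $\ell\ge2$, $\tau/(\eta v_j)\ge1$ and $v_j\ge\tau/C$,
\[
\sum_{i=k-\ell+1}^k\sin^2u_i\ \ge\ \frac{v_j^2}C\min\Bigl\{\ell,\frac\tau{\eta v_j}\Bigr\}\ \ge\ \frac{\Gamma v_j}{C\tau}.
\]
By \eqref{eq:E},
\[
|E_k|\le C\sup_{v>0}\,v\exp\Bigl(-\frac{\Gamma v}{C\tau}\Bigr)\le\frac{C\tau}\Gamma\le C\xi v_k .
\]

\emph{Step 5: invariance.}
Step~4, together with \eqref{eq:dv}, \eqref{eq:dP} and \eqref{eq:size}, gives
\[
P_{k+1}-P_k=v_k\bigl(\kappa_k-z_k+O(\xi)\bigr),\qquad
v_{k+1}-v_k=\tfrac12\lambda_k\tau v_k\bigl(\kappa_k-z_k+O(\xi)\bigr).
\]
Hence $v_{k+1}=v_k(1+O(\tau))>0$. From $z_{k+1}-z_k=v_{k+1}(P_{k+1}-P_k)+P_k(v_{k+1}-v_k)$ we obtain
\[
z_{k+1}=(1-\chi_k)z_k+\chi_k\bigl(\kappa_k+O(\xi)\bigr),\qquad\chi_k=v_kv_{k+1}+\tfrac12\lambda_k\tau z_k\in(0,1).
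\]
For small $\xi$, this is a convex combination of two points of $[\kappa/2,3\kappa/2]$. This proves \eqref{eq:inv} and settles the case $\kappa>0$.

\emph{Step 6: the case $\kappa<0$.}
By \eqref{eq:C} we have $\ell=\infty$, so $E_k=0$. Equations \eqref{eq:K}--\eqref{eq:dP} give
\[
v_{k+1}-v_k=\tfrac12\lambda_k\tau\kappa_kv_k+O(v_k^2+\tau^2\xi).
\]
We claim that $v_k\ge-\nu\tau$ on $\mathcal K$, for a small constant $\nu\in(0,1)$. This holds at $k_0$. If $-\nu\tau\le v_k\le-\nu\tau/2$, the increment is at least $\tau^2(\nu/C-C\nu^2-C\xi)$. This is positive when first $\nu$ and then $\xi$ are chosen small. If $-\nu\tau/2\le v_k\le5\delta$, then $v_{k+1}=v_k(1+O(\delta))+O(\tau^2)\ge-\nu\tau$. The claim follows, and \eqref{eq:v} gives $u_k\ge-2\tau\ge-4\delta$.
\end{proof}

\begin{theorem}\label{thm:turns}
Assume \eqref{eq:C}, let $\zeta\in(0,1)$, and let $\Gamma\ge\Gamma_\zeta$. If $\tau+\eta$ is small enough, depending on $\zeta$ but not on $\ell$, then for every $w_0\ne w^*$:
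\begin{enumerate}[label=(\roman*)]
\item for each $j\ge1$, at least one of the stages $j$ and $j+1$ is $\zeta$-frozen;
\item if also $\Gamma\le\tau^{-1/3}$, then every stage $j\ge2$ is $\zeta$-frozen, so the players alternate approximate best responses.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:alt} and Proposition~\ref{prop:trap}. For (ii), note that $\delta\le2\tau^{1/5}$ because $\eta\le\tau^2$, and that $|p_k|\le C\tau^{-1/6}$ by Lemma~\ref{lem:effective}. Each stage $j\ge1$ has an index with $\pi/2-7\delta\le\phi_k\le\pi/2-6\delta$. At that index, $\tilde\theta_k\ge\tau^{1/6}/C-7\delta\ge\delta$. So every stage $j\ge1$ is released, and Proposition~\ref{prop:trap} applies.
\end{proof}

\section{On the local convergence and divergence of LM-LRSGA}

We return to the original game and add up the growth over the stages.

\begin{theorem}\label{thm:main}
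Let $m=n=1$, let $S^*\succ0$, and suppose that $H^*$ has nonreal eigenvalues. There are constants $C,\Gamma_-,\Gamma_+,\delta_0>0$ and a ball $U$ centered at $w^*$, depending only on the game and on $\varepsilon_x,\varepsilon_y$, such that the following holds for every $\ell\le\infty$ whenever $\tau+\eta\le\delta_0^5$.
\begin{enumerate}[label=(\roman*)]
\item If $\varrho<1$ or $\Gamma\le\Gamma_-$, then for all $w_0$ near $w^*$ and all $k$,
\[
\|w_k-w^*\|\le C\exp(-\eta k/C)\,\|w_0-w^*\| .
\]
\item If $\varrho>1$, \eqref{eq:C} holds and $\Gamma_+\le\Gamma\le\tau^{-1/3}$, then
\[
\|w_k-w^*\|\ge C^{-1}\exp(\eta k/C)\,\|w_0-w^*\|
\]
as long as $w_0,\dots,w_k\in U$. Hence every trajectory with $w_0\in U\setminus\{w^*\}$ leaves $U$.
\item If $a=d$ and $b=c\ge3a$, then (ii) holds without the upper bound on $\Gamma$.
\end{enumerate}
For quadratic games, the estimates hold for all $w_0\in\R^2$ and all $k$.
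\end{theorem}

\begin{proof}
Consider first the localized field of Section~4. We apply Lemma~\ref{lem:growth} to the stages $j\ge2$.

If $\varrho<1$, then $\Delta_j+\Delta_{j+1}\le\log\varrho+C(\omega+\delta)$. If $\Gamma\le\Gamma_-$, then $\Delta_j\le\gamma_j+C(\sqrt{\Gamma_-}+\omega+\delta)$. For small $r$, $\delta_0$ and $\Gamma_-$, the sum $\Delta_j+\Delta_{j+1}$ is in both cases at most a negative constant.

Under the hypotheses of (ii), Theorem~\ref{thm:turns}(ii) gives
\[
\Delta_j+\Delta_{j+1}\ge\log\varrho-C(\omega+\zeta).
\]
Under those of (iii), we have $\beta_j=\log(b/a)$ and $\gamma_j=-\pi a/(2b)$, so Theorem~\ref{thm:turns}(i) gives
\[
\Delta_j+\Delta_{j+1}\ge\log3-\pi/6-C(\omega+\zeta).
\]
Fix $r$ and $\zeta$ so small that the relevant lower bound is positive. Then take $\Gamma_+=\Gamma_\zeta$ and decrease $\delta_0$ as required.

Each stage has at most $C/\eta$ steps, and $\log\|F_k\|$ varies by at most $C$ within a stage. Since $\|F_k\|\asymp\|w_k-w^*\|$, the estimates follow for the localized field. Its trajectories coincide with the original ones while they stay in $U$, and always if the game is quadratic. In case (i), they do stay in $U$ when $w_0$ is close to $w^*$.
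\end{proof}

We can now answer the question raised in the introduction.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, if $\varrho<1$, then $\inf_{\ell\le\infty}\tau^*(\ell)>0$. If $\varrho>1$, $\varepsilon_x<a$ and $\varepsilon_y<d$, then
\[
C^{-1}\ell^{-1/2}\le\tau^*(\ell)\le C\,\ell^{-1/2}\qquad\text{for all large finite }\ell .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(i), and the lower bound in the second is Theorem~\ref{thm:sqrt}. For the upper bound, take $\tau=\sqrt{\Gamma_+/\ell}$. Then $\Gamma=\Gamma_+$ for every $\eta\le1/\ell$, and Theorem~\ref{thm:main}(ii) applies when $\ell$ is large.
\end{proof}

The same law holds for regularized bilinear games of any size.

\begin{corollary}\label{cor:bilinear}
Let $m,n\ge1$, $a>0$ and $f=-g=\frac a2\|x\|^2+x^\top By-\frac a2\|y\|^2$, and let $\varepsilon_x=\varepsilon_y=\varepsilon$.
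\begin{enumerate}[label=(\roman*)]
\item If $\|B\|>a>\varepsilon$, then $\tau^*(\ell)\asymp\ell^{-1/2}$ as $\ell\to\infty$.
\item If $\|B\|\ge3a$, then $\tau^*(\infty)>0$ if and only if $\varepsilon=a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $u,v$ be unit singular vectors with $Bv=bu$ and $B^\top u=bv$, where $b=\|B\|$. If $w_0\in\R u\times\R v$, then by induction the iterates stay in this plane, with $M_k\in\R\,uv^\top$ and $N_k\in\R\,vu^\top$. They follow the planar iteration with $d=a$ and $c=b$.

The upper bound in (i) now follows from Corollary~\ref{cor:threshold}, and the lower bound from Theorem~\ref{thm:sqrt}. In (ii), if $\varepsilon\ne a$, then Theorem~\ref{thm:main}(iii) gives divergence for every small $\tau$ and every $\eta\le\tau^2/\Gamma_+$. If $\varepsilon=a$, Proposition~\ref{prop:exact}(a) applies.
\end{proof}

\begin{remark}
Lowering the stepsize can destroy convergence. Let $\ell=\infty$ and $\varrho>1$, assume \eqref{eq:C}, and fix a small $\tau$. By Theorem~\ref{thm:main}, the method converges locally for $\eta=\tau^2/\Gamma_-$, while $w^*$ repels every nearby trajectory for the smaller value $\eta=\tau^2/\Gamma_+$.
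\end{remark}

\section{Conclusions}

The dependence of LM-LRSGA on its history length is real, and its worst-case order is $\ell^{-1/2}$. The cause is the closure, which attributes part of a player's own curvature to the opponent's motion. In planar games, a long history amplifies this error until the opponent is frozen, and stability is then decided by best responses. For finite $\ell$, the failure is avoided by keeping $\tau\sqrt\ell$ small. It is also avoided by dropping the closure, as in Proposition~\ref{prop:exact}(b). Our results concern exact gradients, and they do not conflict with the experiments of \cite{lm}, which favor a short history and a small weight.

Several cases remain open. We have not optimized $\Gamma_\pm$, and we have not treated $\varrho=1$. For $\varrho>1$, we have not determined the threshold for a finite history with overestimated curvature. When $\Gamma>\tau^{-1/3}$, we prove only that one of any two consecutive stages is frozen, which is why Theorem~\ref{thm:main}(iii) asks for stronger coupling. Finally, in higher dimensions we prove divergence on an invariant plane. This determines the order of $\tau^*(\ell)$, but leaves open how long memory affects typical trajectories of large games.

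\end{document}
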